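\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=false,pdfborder={0 0 0}]{hyperref}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\Real}{Re}
\DeclareMathOperator{\Imag}{Im}
\newcommand*{\C}{\mathbb C}
\newcommand*{\R}{\mathbb R}
\newcommand*{\eps}{\varepsilon}
\newcommand*{\md}{\,\mathrm d}
\newcommand*{\mi}{\mathrm i}
\newcommand*{\abs}[1]{\lvert#1\rvert}
\newcommand*{\norm}[1]{\lVert#1\rVert}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand*{\Mseq}{M_{\mathrm{seq}}}
\newcommand*{\Mset}{M_{\mathrm{set}}}
\newcommand*{\Mad}{M_{\mathrm{ad}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{The Worst-Case Number of Shifted Linear Solves for Computing
Generalized Singular Vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

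\begin{document}
\maketitle

\begin{abstract}
We study how many shifted linear systems with the Jordan--Wielandt pencil must
be solved, in the worst case and in exact complex arithmetic, to refine an
initial guess for the \(k\) generalized singular vectors of an isolated
interval \([\alpha,\beta]\) to accuracy \(\eps\).
We prove a lower bound for all randomized algorithms with adaptive shifts,
adaptive right-hand sides, and any fixed number of matrix--vector products.
If the sequence of shifts is prescribed, as in contour integral-based solvers,
we determine the leading term of the optimal count as \(\eps\to0\).
A scalar Zolotarev filter applied to the right initial guess alone attains it.
We also determine the leading term when only a set of \(N\) shifts is
prescribed.
If the \(N\) shifts are adaptive, the optimal count has order
\((kL/N)\log(1/\eps)\) as \(\eps\to0\), where \(L\) is a logarithmic measure
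of the spectral gaps, provided that \(\beta\leq2\alpha\) and
\(2\leq L\leq N\leq k/2\).
\end{abstract}

\section{Introduction}
\label{sec:introduction}
The generalized singular value decomposition (GSVD) of a pair
\((A,B)\)~\cite{VanLoan1976,PS1981} contains the usual SVD as the case
\(B=I\).
For a large sparse pair, one typically asks only for the components whose
generalized singular values lie in a given interval.
This is a Hermitian--definite eigenvalue problem, to which
Jacobi--Davidson methods~\cite{Hochstenbach2009} and polynomial
filters~\cite{JZ2023} have been adapted.

When sparse factorizations are affordable, the basic operation is a shifted
linear solve.
Shifted Lanczos~\cite{GLS1994} and rational Krylov
methods~\cite{Ruhe1984} can select their shifts during the computation.
Contour integral-based methods~\cite{SS2003,Polizzi2009,TP2014} fix them in
advance as quadrature nodes.
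Liu, Shan, and Shao~\cite{LSS2024} developed such a method for the
Jordan--Wielandt pencil.
Their main concern is how best to apply the shifted solves to left and right
initial guesses supplied by the user.
They compare four projection schemes, show that the two guesses can cancel
each other, and find that doubling the block in the first iteration speeds up
later iterations; see also~\cite{LMS2024}.
This comparison raises the question of what the best possible scheme is.

The optimality results that we know do not answer this question.
G\"uttel, Polizzi, Tang, and Viaud~\cite{GPTV2015} use Zolotarev functions to
optimize the scalar filter in FEAST, and potential theory describes the
convergence of rational Ritz values~\cite{BGV2010}.
These results concern specific methods.
They leave open whether one can do better by mixing left and right vectors,
changing the block size, or giving each shift its own right-hand sides.
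Lower bounds for arbitrary algorithms are available when the basic operation
is a matrix--vector
product~\cite{Nemirovsky1992,SER2018,CDLLN2023,BN2023,CEMMU2026}.
We borrow two ideas from that literature: rotating the input so that an
algorithm is confined to a Krylov subspace~\cite{Nemirovsky1992,CDLLN2023},
and measuring progress on several vectors by a determinant~\cite{SER2018}.

In this work we count the shifted solves that an arbitrary algorithm needs in
the worst case, in exact complex arithmetic.
We assume that \(B\) has full column rank, and that the interval
\([\alpha,\beta]\) contains \(k\) generalized singular values and is separated
from the others by known gaps.
Matrix--vector products are free, as long as their number is bounded
independently of the input.
Our main tool is Theorem~\ref{thm:main}.
It bounds the progress made by one solve by a value of a Green function, and
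shows that the directions of a multiple generalized singular value must share
this progress.
Three results follow for the optimal number of solves as the required accuracy
\(\eps\) tends to zero.
\begin{itemize}
\item If the sequence of shifts is prescribed, this number is
\((k/V+o(1))\log(1/\eps)\), where \(V\) is the modulus of a condenser.
A scalar filter applied to the right guess attains it, so that pairing,
augmentation, and Rayleigh--Ritz steps cannot improve the worst-case rate.
\item If only a set of \(N\) shifts is prescribed, it is
\((k/\Gamma_N+o(1))\log(1/\eps)\), where \(\Gamma_N\) is the value of a
covering problem for the Green function.
\item If \(N\) shifts may be chosen adaptively, it has order
\((kL/N)\log(1/\eps)\), provided that \(\beta\leq2\alpha\) and
\(2\leq L\leq N\leq k/2\).
Here \(L\), defined in~\eqref{eq:L}, grows logarithmically as the gaps close.
In this range, factorizations and solves can be traded against each other at a
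constant product.
\end{itemize}
The lower bounds behind these statements hold for every \(\eps\).

Section~\ref{sec:preliminary} sets up the computational model and collects
facts from potential theory.
Section~\ref{sec:lower} proves the lower bound.
Section~\ref{sec:shifts} treats the three ways of choosing shifts and transfers
the results to Hermitian eigenvalue problems.
Section~\ref{sec:conclusions} discusses their limitations, and a technical
lemma is proved in the appendix.

\section{Preliminaries}
\label{sec:preliminary}

\subsection{The partial GSVD}
Let \(A\in\C^{m\times n}\), and let \(B\in\C^{p\times n}\) have full column
rank.
Norms and angles in \(\C^n\) refer to the inner product defined by \(B^*B\).
The matrix \(H=(B^*B)^{-1}A^*A\) is self-adjoint in this inner product.
Its eigenvalues are the squared generalized singular values, and its
eigenvectors are the right generalized singular vectors.
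The Jordan--Wielandt pencil is
\[
(\check A,\check B)=\left(\bmat{0&A\\A^*&0},\bmat{I&0\\0&B^*B}\right).
\]
For \(\xi\neq0\) with \(\zeta=\xi^2\notin\spec(H)\), the solution of
\((\xi\check B-\check A)\left[\begin{smallmatrix}u\\w\end{smallmatrix}\right]
=\left[\begin{smallmatrix}b_1\\b_2\end{smallmatrix}\right]\) is
\begin{equation}
\label{eq:solve}
w=(\zeta I-H)^{-1}(B^*B)^{-1}(A^*b_1+\xi b_2),
\qquad u=(b_1+Aw)/\xi.
\end{equation}
One factorization serves both \(\xi\) and \(-\xi\), so we call \(\zeta\) the
\emph{shift}.
Taking \(b_1=0\) and \(b_2=B^*By/\xi\) yields \((\zeta I-H)^{-1}y\) with one
solve.

Fix \(0<\alpha_0<\alpha<\beta<\beta_0\), an integer \(k\geq1\), and
\(\tau>0\).
Set
\[
E=[\alpha^2,\beta^2],\qquad F=[0,\alpha_0^2]\cup[\beta_0^2,\infty].
\]
An input \((A,B,U_0,W_0)\) of any dimension is \emph{admissible} if \(H\) has
exactly \(k\) eigenvalues in \(E\), counted with multiplicity, all others lie
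in \(F\), and the guesses \(U_0\in\C^{m\times k}\), \(W_0\in\C^{n\times k}\)
satisfy
\[
\tan\angle(A\mathcal W,U_0)\leq\tau,\qquad
\tan\angle(\mathcal W,W_0)\leq\tau.
\]
Here \(\mathcal W\) is the invariant subspace of \(H\) for \(E\), a matrix
stands for its range, and \(\angle(\mathcal W,\mathcal X)\) is the largest
angle between a vector in \(\mathcal W\) and the subspace \(\mathcal X\).

\subsection{The computational model}
An \emph{algorithm} knows the parameters above and the two guesses.
It accesses \((A,B)\) through products of \(A\), \(A^*\), \(B\), \(B^*\) with
vectors, and through solves~\eqref{eq:solve} with one right-hand side each.
A solve with a singular matrix returns no answer.
All requests may be measurable functions of earlier answers and of random
numbers, and all other computations are free.
The algorithm makes at most \(M\) solves and returns a subspace
\(\mathcal X\subset\C^n\).
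The number of products and \(\dim\mathcal X\) are at most some number \(q\),
which may be arbitrarily large but does not depend on the input or its
dimension.

The algorithm \emph{attains accuracy \(\eps\)} if
\(\tan\angle(\mathcal W,\mathcal X)\leq\eps\) with probability at least
\(1/2\) on every admissible input.
The algorithms that we construct are deterministic and return \(k\)-dimensional
subspaces.
They also yield \(A\mathcal W\) to accuracy \(O(\eps)\) after \(k\) more solves
at a nonreal shift, because \(\sqrt x/(\zeta-x)\) is bounded on \(F\) and
bounded away from zero on \(E\).

\subsection{Green functions and rational filters}
\label{subsec:potential}
We use standard facts from~\cite{Ransford1995,ST1997}.
Let \(g(\lambda,\zeta)\geq0\) be the Green function of the complement
\(\Omega\) of \(F\) in the Riemann sphere, extended by zero to \(\zeta\in F\).
Let \(\omega_\lambda\) be the harmonic measure of \(\Omega\) at
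\(\lambda\in E\).
The Poisson--Jensen formula implies that a rational function \(\psi\) with
\(\psi(\lambda)\neq0,\infty\) satisfies
\begin{equation}
\label{eq:jensen}
\int\log\abs\psi\md\omega_\lambda
\geq\log\abs{\psi(\lambda)}-\sum_{\zeta}g(\lambda,\zeta),
\end{equation}
where \(\zeta\) runs over the finite poles with multiplicity.
Poles at \(\infty\in F\) do not contribute.

Let \(V\) be the minimum of \(\iint g\md\nu\md\nu\) over probability measures
\(\nu\) on \(E\).
The minimizer satisfies
\begin{equation}
\label{eq:equilibrium}
\int g(\lambda,\zeta)\md\nu(\lambda)\leq V\qquad\text{for all }\zeta\in\C;
\end{equation}
see~\cite[Section~II.5]{ST1997}.
The Zolotarev number \(Z_t\) is the infimum of
\(\max_F\abs r/\min_E\abs r\) over rational functions \(r\) of degree at most
\(t\).
Gonchar's theorem~\cite{Gonchar1969}, \cite[Chapter~VIII]{ST1997} states that
\begin{equation}
\label{eq:gonchar}
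\lim_{t\to\infty}Z_t^{1/t}=e^{-V}.
\end{equation}
For nonreal \(\zeta\), the Fekete polynomials of the image of \(F\) under
\(x\mapsto(\zeta-x)^{-1}\) give polynomials \(r_{\zeta,t}\) of degree \(t\) in
\((\zeta-x)^{-1}\) with
\begin{equation}
\label{eq:fekete}
\max_F\abs{r_{\zeta,t}}=1,\qquad
\frac1t\log\abs{r_{\zeta,t}(\lambda)}\to g(\lambda,\zeta)
\quad\text{uniformly for }\lambda\in E;
\end{equation}
see~\cite[Section~5.5]{Ransford1995}.

Explicit estimates follow by comparison with the strip
\(\abs{\Imag s}<\pi/2\).
Define
\[
G(d)=\log\coth\frac d2=2\sum_{j\text{ odd}}\frac{e^{-jd}}j,\qquad d>0.
\]
For real \(s\), the Green function of the strip is
\(\log\abs{\coth((s-s')/2)}\leq G(\abs{s-\Real s'})\), with equality for real
\(s'\).
The function \(s_0(x)=\frac12\log\bigl((x-\alpha_0^2)/(\beta_0^2-x)\bigr)\)
maps the subdomain \(\Omega\setminus(-\infty,0)\) conformally onto the strip.
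It takes \(E\) to a real interval of length
\begin{equation}
\label{eq:L}
L=\frac12\log\frac{(\beta^2-\alpha_0^2)(\beta_0^2-\alpha^2)}
{(\alpha^2-\alpha_0^2)(\beta_0^2-\beta^2)}.
\end{equation}
The functions \(\frac12\log(\beta_0^2-x)\) and
\(\frac12\log(\alpha_0^{-2}-x^{-1})\) each map a domain containing \(\Omega\)
conformally onto the strip.
They take \(E\) to real intervals whose lengths add up to
\(L-\log(\beta/\alpha)\).
Let \(s_1\) be the one that gives the greater length, and call this length
\(L_1\).
Green functions increase with the domain, so for \(\lambda,\lambda'\in E\) and
\(\zeta\in\Omega\),
\begin{equation}
\label{eq:compare}
g(\lambda,\lambda')\geq G\bigl(\abs{s_0(\lambda)-s_0(\lambda')}\bigr),
\qquad
g(\lambda,\zeta)\leq G\bigl(\abs{s_1(\lambda)-\Real s_1(\zeta)}\bigr).
\end{equation}
If \(\beta\leq2\alpha\) and \(L\geq2\), then \(L_1\geq(L-\log2)/2\geq0.32L\).

\section{A Lower Bound for Shifted Linear Solves}
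\label{sec:lower}
Throughout this section we fix an algorithm with parameters \(M\) and \(q\),
distinct points \(\mu_1,\dotsc,\mu_K\in E\), and positive integers
\(k_1,\dotsc,k_K\) with sum \(k\).
We construct an input on which \(\mu_c\) has multiplicity \(k_c\), and then
describe every vector that the algorithm can produce.

\subsection{A difficult input}
The errors of the guesses will be distributed according to harmonic measure.
For an integer \(S\), choose points \(x_{c,s}\in F\) with
\(\omega_{\mu_c}\bigl((-\infty,x_{c,s}]\bigr)=(s-1/2)/S\) for
\(1\leq s\leq S\).
They are positive and finite.
The next lemma, proved in the appendix, shows that these points can replace
\(\omega_{\mu_c}\) wherever the algorithm puts its poles.

\begin{lemma}
\label{lem:discrete}
Let \(D\geq1\) and \(0<\eta<1\).
If \(S\) is sufficiently large, then for every \(c\), every \(r\geq1\), and
every nonzero rational function \(\psi\) of degree at most \(D\),
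\[
\frac1S\sum_{s=1}^S\abs{\psi(x_{c,s})}^{1/r}
\geq(1-\eta)\exp\biggl(\frac1r\int\log\abs\psi\md\omega_{\mu_c}\biggr).
\]
\end{lemma}

For an integer \(d\geq2k\), let \(\C^n\) be the orthogonal sum of \(\C^k\) and
of \(KS\) blocks \(\C^d\), indexed by \((c,s)\).
Denote their standard bases by \(e_i\) and \(e_i^{c,s}\).
Partition \(\{1,\dotsc,k\}\) into sets \(I_c\) of size \(k_c\).
Let \(H_0\) be the diagonal matrix with \(H_0e_i=\mu_ce_i\) for \(i\in I_c\)
that equals \(x_{c,s}I\) on the block \((c,s)\), and let \(A_0=H_0^{1/2}\).
For \(i\in I_c\), set
\[
w_i=e_i+\frac\tau{\sqrt S}\sum_{s=1}^Se_i^{c,s},\qquad
u_i=e_i+\frac\tau{\sqrt S}\sum_{s=1}^Se_{k+i}^{c,s}.
\]
With independent Haar distributed unitary matrices \(O_L\) and \(O_R\), the
input is
\begin{equation}
\label{eq:input}
A=O_LA_0O_R^*,\qquad B=I,\qquad
U_0=O_L[u_1,\dotsc,u_k],\qquad W_0=O_R[w_1,\dotsc,w_k].
\end{equation}
Every realization is admissible.

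\subsection{Rational representation of the output}
Let \(z_j,z_j'\in\C^n\) for \(1\leq j\leq M+2q\), and put \(J=2k+2(M+2q)\).
For a vector \(f=(f^W,f^U,f^R,f^L)\) of \(J\) rational functions without poles
in \(\spec(H_0)\), write
\[
v[f]=\sum_{i=1}^k\bigl(f^W_i(H_0)w_i+f^U_i(H_0)A_0u_i\bigr)
+\sum_{j=1}^{M+2q}\bigl(f^R_j(H_0)z_j+f^L_j(H_0)A_0z_j'\bigr).
\]
The point of the next lemma is that a solve contributes only one pole to a
determinant, regardless of its order.

\begin{lemma}
\label{lem:rational}
The run on the input~\eqref{eq:input} can be coupled with independent standard
complex Gaussian vectors \(z_j\), \(z_j'\) so that the following holds almost
surely.
There is a set \(\mathcal F\), depending on the run, such that every vector in
\(O_R^*\mathcal X\) equals \(v[f]\) for some \(f\in\mathcal F\).
Moreover, for all \(r\geq1\), \(\Phi\in\C^{r\times J}\), and
\(f^{(1)},\dotsc,f^{(r)}\in\mathcal F\),
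\begin{equation}
\label{eq:det}
\det\bigl[\Phi f^{(1)}(x),\dotsc,\Phi f^{(r)}(x)\bigr]
=\frac{P(x)}{\prod_j(x-\zeta_j)},
\end{equation}
where \(P\) is a polynomial of degree at most \(M+rq\), and the product has one
factor for each answered solve, \(\zeta_j\) being its shift.
\end{lemma}

\begin{proof}
Once a Haar unitary \(O\) has been revealed on a subspace \(\mathcal S\), its
remaining part is a uniformly distributed isometry from \(\mathcal S^\perp\)
onto \((O\mathcal S)^\perp\).
Hence \(O\) can be generated on demand.
To evaluate \(Oy\), send the normalized component of \(y\) in
\(\mathcal S^\perp\) to a uniform unit vector in \((O\mathcal S)^\perp\).
To evaluate \(O^*y\), send the normalized component of \(y\) in
\((O\mathcal S)^\perp\) to the normalized projection of a new Gaussian vector
onto \(\mathcal S^\perp\).
In the first case \(y\) is added to \(\mathcal S\), and in the second case the
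Gaussian vector is added.
Nothing is added if the component is zero.

Generate \(O_R\) and \(O_L\) in this way, using the vectors \(z_j\) and
\(z_j'\), and call the revealed subspaces \(\mathcal S_R\) and
\(\mathcal S_L\).
First evaluate \(O_Rw_i\) and \(O_Lu_i\).
Answer each request by applying \(O_R^*\) and \(O_L^*\) to its right and left
arguments, performing the operation with \(A_0\), and applying \(O_R\) and
\(O_L\) to the results.
Finally, apply \(O_R^*\) to a basis of \(\mathcal X\), so that
\(O_R^*\mathcal X\subset\mathcal S_R\).
At most \(M+2q\) Gaussian vectors are used on each side.

We claim that after \(t\) answered solves and \(q'\) products, all vectors in
\(\mathcal S_R\) and \(A_0\mathcal S_L\) have the form \(v[f]\) with
\(f(x)=O(x^{q'})\) at infinity and \(f\in\mathcal M_t\), where
\[
\mathcal M_0=\C[x]^J,\qquad
\mathcal M_t=\mathcal M_{t-1}+\C[x]\,\frac{\hat f_t}{\zeta_t-x}
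\quad\text{for some }\hat f_t\in\mathcal M_{t-1}.
\]
The guesses and the Gaussian vectors correspond to constant \(f\).
A product with \(A_0\) replaces \(f\) by \(xf\), and a product with \(A_0^*\)
leaves \(f\) unchanged.
For a solve with \(A_0b_1=v[f]\) and \(b_2=v[\tilde f]\), put
\(\hat f_t=f+\xi\tilde f\).
By~\eqref{eq:solve}, the results satisfy
\[
w=v\biggl[\frac{\hat f_t}{\zeta_t-x}\biggr],\qquad
A_0u=\frac1\xi\,v\biggl[f+\frac{x\hat f_t}{\zeta_t-x}\biggr].
\]
This proves the claim.
Let \(\mathcal F\) consist of the elements of the last module \(\mathcal M_t\)
that are \(O(x^q)\).

Now expand a determinant with columns in \(\Phi\mathcal M_t\) by
multilinearity.
All terms that contain \(\Phi\hat f_t/(\zeta_t-x)\) twice vanish.
Thus \(x-\zeta_t\) times the determinant is a combination, with polynomial
coefficients, of determinants with columns in \(\Phi\mathcal M_{t-1}\).
Induction gives~\eqref{eq:det}.
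The degree bound holds because the determinant is \(O(x^{rq})\).
\end{proof}

\subsection{The lower bound}
Set
\[
\kappa=2\max_{\lambda\in E}e^{g(\lambda,-\lambda)/2},\qquad
\Lambda(\eps)=\log\frac{\tau}{\kappa\eps}.
\]
The constant \(\kappa\) depends only on \(E\) and \(F\).

\begin{theorem}
\label{thm:main}
Suppose that an algorithm attains accuracy \(\eps\).
Let \(\mu_1,\dotsc,\mu_K\in E\) be distinct, and let \(k_1,\dotsc,k_K\) be
positive integers with sum \(k\).
Then the algorithm has a run, on an admissible input with \(B=I\), whose shifts
\(\zeta_1,\zeta_2,\dotsc\), listed once for each solve, satisfy
\begin{equation}
\label{eq:main}
\sum_jg(\mu_c,\zeta_j)\geq k_c\,\Lambda(\eps)
\qquad\text{for all }c=1,\dotsc,K.
\end{equation}
\end{theorem}

\begin{proof}
Take \(0<\eta\leq1/5\), and choose \(S\) by Lemma~\ref{lem:discrete} with
\(D=2(M+kq)+k\).
Consider the following two conditions on the Gaussian vectors.
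\begin{enumerate}
\item[(i)] The matrix formed by their components in \(\C^k\) has norm at most
\(d^{1/4}\).
\item[(ii)] In each block \((c,s)\), the vectors
\(e^{c,s}_1,\dotsc,e^{c,s}_{2k}\) and the components of all \(z_j/\sqrt d\) and
\(z_j'/\sqrt d\) have a Gram matrix with smallest eigenvalue at least
\(1-\eta\).
\end{enumerate}
By the law of large numbers, the probability that both hold tends to one as
\(d\to\infty\).
Fix \(d\) so that it exceeds \(1/2\) and
\(S/\tau^2+d^{-1/2}\leq S/((1-\eta)\tau^2)\).
Then there is a run in which (i), (ii), the conclusion of
Lemma~\ref{lem:rational}, and \(\tan\angle(\mathcal W,\mathcal X)\leq\eps\)
all hold.

Fix \(c\), and write \(\mu=\mu_c\), \(r=k_c\), \(x_s=x_{c,s}\).
Let \(f^W_c\) and \(f^U_c\) be the parts of \(f^W\) and \(f^U\) indexed by
\(I_c\).
The component of \(v[f]\) in the eigenspace of \(\mu\) is \(\Phi f(\mu)\),
where the constant matrix \(\Phi\in\C^{r\times J}\) acts by
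\[
\Phi f=f^W_c+\sqrt\mu\,f^U_c+\Phi_Rf^R+\sqrt\mu\,\Phi_Lf^L,
\qquad\norm{\Phi_R},\ \norm{\Phi_L}\leq d^{1/4}.
\]
By (ii), the component of \(v[f]\) in the block \((c,s)\) has squared norm at
least \((1-\eta)Q_s\), where
\[
Q_s=\frac{\tau^2}S\bigl(\norm{f^W_c(x_s)}^2+x_s\norm{f^U_c(x_s)}^2\bigr)
+d\bigl(\norm{f^R(x_s)}^2+x_s\norm{f^L(x_s)}^2\bigr).
\]
The Cauchy--Schwarz inequality gives
\[
\norm{\Phi f(x_s)}^2
\leq\Bigl(1+\frac\mu{x_s}\Bigr)\Bigl(\frac S{\tau^2}+d^{-1/2}\Bigr)Q_s.
\]
Hence the part of \(v[f]\) orthogonal to the eigenspace of \(\mu\) has squared
norm at least
\begin{equation}
\label{eq:noise}
\frac{(1-\eta)^2\tau^2}S\sum_{s=1}^S\frac{x_s}{x_s+\mu}\norm{\Phi f(x_s)}^2.
\end{equation}

The projection of this eigenspace onto \(O_R^*\mathcal X\) is the graph, over
the eigenspace, of an operator of norm at most \(\eps\).
For each \(i\in I_c\) there is thus an \(f^{(i)}\in\mathcal F\) such that
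\(v[f^{(i)}]-e_i\) is orthogonal to the eigenspace and has norm at most
\(\eps\).
Let \(R(x)\) be the \(r\times r\) matrix with columns \(\Phi f^{(i)}(x)\), so
that \(R(\mu)=I\).
Average~\eqref{eq:noise} over \(i\), and use
\(\norm R_{\mathrm F}^2/r\geq\abs{\det R}^{2/r}\).
This yields
\[
\eps^2\geq\frac{(1-\eta)^2\tau^2}S\sum_{s=1}^S\abs{\psi(x_s)}^{1/r},
\qquad
\psi(x)=\Bigl(\frac x{x+\mu}\Bigr)^r\bigl(\det R(x)\bigr)^2.
\]
By~\eqref{eq:det}, \(\psi\) has degree at most \(D\), and its denominator
divides \((x+\mu)^r\prod_j(x-\zeta_j)^2\).
Also \(\psi(\mu)=2^{-r}\).
Lemma~\ref{lem:discrete} and~\eqref{eq:jensen} now give
\begin{equation}
\label{eq:final}
\eps^2\geq(1-\eta)^3\tau^2\cdot\frac{e^{-g(\mu,-\mu)}}2\cdot
\exp\biggl(-\frac2r\sum_jg(\mu,\zeta_j)\biggr).
\end{equation}
Since \((1-\eta)^3\geq1/2\), inequality~\eqref{eq:main} follows.
\end{proof}

The spectrum of the input~\eqref{eq:input} is deterministic.
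The bound therefore persists even if the algorithm is told all singular values
in advance.

\section{Choice of the Shifts}
\label{sec:shifts}
We now give the algorithm increasing freedom in choosing its shifts.
None of the algorithms constructed below uses \(U_0\), so the cancellation
between left and right guesses described in~\cite{LSS2024} cannot occur in
them.

\subsection{A prescribed sequence of shifts}
Suppose that every run uses an initial segment of one fixed sequence of shifts.
The right-hand sides remain arbitrary.
This class contains the solver of~\cite{LSS2024} with any of its four
projection schemes, any block sizes, and any locking strategy, since every
filtered column cycles through the same quadrature nodes.
Let \(\Mseq(\eps)\) be the least \(M\) with which an algorithm in this class
attains accuracy \(\eps\).

\begin{theorem}
\label{thm:sequence}
For every \(\eps>0\),
\[
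\frac kV\Lambda(\eps)\leq\Mseq(\eps)\leq k\min\{t\colon\tau Z_t<\eps\}.
\]
In particular, \(\Mseq(\eps)/\log(1/\eps)\to k/V\) as \(\eps\to0\).
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:main} with \(K=1\).
The first \(M\) terms of the sequence satisfy
\(\sum_jg(\lambda,\zeta_j)\geq k\Lambda(\eps)\) for every \(\lambda\in E\).
Integrating and using~\eqref{eq:equilibrium} gives \(MV\geq k\Lambda(\eps)\).

The range of \(W_0\) is a graph over \(\mathcal W\), so
\begin{equation}
\label{eq:filter}
\tan\angle\bigl(\mathcal W,r(H)W_0\bigr)
\leq\tau\,\frac{\max_F\abs r}{\min_E\abs r}.
\end{equation}
If \(\tau Z_t<\eps\), choose \(r\) of degree at most \(t\) that makes the
right-hand side less than \(\eps\).
Its poles lie outside \(F\) and are therefore finite.
A small perturbation makes them nonreal and preserves the inequality.
Then \(r(H)W_0\) costs at most \(kt\) solves.
The limit follows from~\eqref{eq:gonchar}.
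\end{proof}

The theorem also covers oversampling.
Suppose that some of the \(k\) eigenvalues may lie in the gaps between \(E\)
and \(F\), and that only the vectors belonging to \(E\) have to be accurate.
The lower bound holds because the class of inputs is larger,
and~\eqref{eq:filter} still holds for the required vectors.
In this reading \(k\) is the block size of FEAST.
There is no conflict with the acceleration observed in~\cite{LSS2024}, which
comes from a wider block covering more of the spectrum, so that \(F\) recedes.

\subsection{A prescribed set of shifts}
Suppose next that \(N\) shifts are fixed in advance, but that the algorithm
decides which of them to use for each solve.
Let \(\Mset(N,\eps)\) be the least \(M\) for this class, with the best choice
of the set, and put
\[
\Gamma_N=\sup_{\zeta_1,\dotsc,\zeta_N}\ \min_{\lambda\in E}\
\max_{1\leq j\leq N}g(\lambda,\zeta_j).
\]
An interval of length \(L\) can be covered by \(N\) intervals of radius
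\(L/(2N)\), and by no \(N\) smaller ones.
So~\eqref{eq:compare} gives
\begin{equation}
\label{eq:Gamma}
G\Bigl(\frac L{2N}\Bigr)\leq\Gamma_N\leq G\Bigl(\frac{L_1}{2N}\Bigr).
\end{equation}

Both remaining upper bounds use Algorithm~\ref{alg:step}.
It combines two familiar devices: filters that depend on the approximate
eigenvalue, as in~\cite{WSD2019}, and the recovery of several eigenvectors from
one right-hand side, as in~\cite{SS2003}.
Let \(\lambda_1\leq\dotsb\leq\lambda_k\) be the eigenvalues of \(H\) in \(E\).
For \(Y\) with \(k\) orthonormal columns, let \(\delta(Y)\) be the Frobenius
norm of its component orthogonal to \(\mathcal W\).

\begin{algorithm}[tb]
\caption{One refinement step.}
\label{alg:step}
\begin{algorithmic}[1]
\REQUIRE \(Y=[y_1,\dotsc,y_k]\) with \(Y^*B^*BY=I\); a nonreal shift
\(\zeta_1\).
\ENSURE An improved basis \(Y_{\mathrm{new}}\).
\STATE \(\Psi\gets Y^*B^*B(\zeta_1I-H)^{-1}Y\).
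\STATE Multiply \(Y\) by a unitary matrix that diagonalizes the Hermitian part
of \(\zeta_1I-\Psi^{-1}\), with eigenvalues in increasing order.
Let \(\theta_i\) be the point of \(E\) nearest to the \(i\)th eigenvalue.
\STATE Partition \(\{1,\dotsc,k\}\) into groups, and choose a rational filter
\(r_{\mathcal G}\) for each group \(\mathcal G\).
\FOR{each group \(\mathcal G\)}
\STATE \(y\gets r_{\mathcal G}(H)\sum_{i\in\mathcal G}y_i\).
\STATE For \(i\in\mathcal G\), set
\(y_i'\gets l_i(H)y/r_{\mathcal G}(\theta_i)\), where \(l_i\) is the polynomial
of degree \(\abs{\mathcal G}-1\) in \((\zeta_1-x)^{-1}\) that equals one at
\(\theta_i\) and zero at the other \(\theta_j\), \(j\in\mathcal G\).
\ENDFOR
\STATE Orthonormalize \([y_1',\dotsc,y_k']\) to obtain \(Y_{\mathrm{new}}\).
\end{algorithmic}
\end{algorithm}

\begin{lemma}
\label{lem:step}
Fix a nonreal \(\zeta_1\) and \(\eta>0\).
There is a constant \(C_0\), depending only on \(k\), \(\eta\), \(\zeta_1\),
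\(E\), and \(F\), with the following property.
Let \(\mathcal R\) be a family of rational functions with nonreal poles that
are bounded by one on \(F\), and uniformly bounded and uniformly Lipschitz on
\(E\).
Then there is a \(\delta_0>0\), independent of the input, such that
\(\delta(Y)\leq\delta_0\) implies \(\abs{\theta_i-\lambda_i}\leq\eta/4\) for
all \(i\).
If, in addition, the \(\theta_i\) within each group are at least \(\eta\)
apart, \(r_{\mathcal G}\in\mathcal R\), and
\(\abs{r_{\mathcal G}(\theta_i)}\geq e^T\geq1\) for all \(i\in\mathcal G\),
then
\[
\delta(Y_{\mathrm{new}})\leq C_0e^{-T}\delta(Y).
\]
The step takes at most \(2k+\sum_{\mathcal G}\deg r_{\mathcal G}\) solves.
\end{lemma}

\begin{proof}
Put \(\delta=\delta(Y)\) and \(H_E=\diag(\lambda_1,\dotsc,\lambda_k)\).
Write \(Y=WC+Y_\perp\), where \(W\) is an orthonormal basis of \(\mathcal W\)
with \(HW=WH_E\), and \(Y_\perp\) is orthogonal to \(\mathcal W\).
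The polar decomposition gives \(C=Q+O(\delta^2)\) with \(Q\) unitary.
Here and below the implied constants do not depend on the input.
Since \(\norm{(\zeta_1I-H)^{-1}}\leq1/\abs{\Imag\zeta_1}\), we have
\[
\Psi=Q^*(\zeta_1I-H_E)^{-1}Q+O(\delta^2),\qquad
\zeta_1I-\Psi^{-1}=Q^*H_EQ+O(\delta^2).
\]
After Step~2, therefore, \(\theta_i=\lambda_i+O(\delta^2)\) and
\((H_E-\theta_iI)Ce_i=O(\delta^2)\).
As \(H_E\) is diagonal, every function \(f\) with bounded Lipschitz constant on
\(E\) satisfies \(f(H_E)Ce_j=f(\theta_j)Ce_j+O(\delta^2)\).

By the separation assumption, the \(l_i\) are uniformly Lipschitz on \(E\), and
are bounded on \(\R\) by a constant \(c_0\) that does not depend on
\(\mathcal R\) or \(T\).
Take \(f=l_ir_{\mathcal G}/r_{\mathcal G}(\theta_i)\).
The component of \(y_i'\) in \(\mathcal W\) is then \(WCe_i+O(\delta^2)\).
The orthogonal component has norm at most \(c_0e^{-T}\sqrt k\,\delta\), because
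\(\abs f\leq c_0e^{-T}\) on \(F\).
For small \(\delta_0\), the smallest singular value of \([y_1',\dotsc,y_k']\)
is at least \(1/2\), and the estimate holds with \(C_0=2kc_0\).
Step~1 takes \(k\) solves, and all vectors \(l_i(H)y\) of one group together
take \(\abs{\mathcal G}-1\) solves.
\end{proof}

\begin{theorem}
\label{thm:set}
For all \(N\geq1\) and \(\eps>0\), we have
\(\Mset(N,\eps)\geq k\Lambda(\eps)/\Gamma_N\).
Moreover,
\[
\lim_{\eps\to0}\frac{\Mset(N,\eps)}{\log(1/\eps)}=\frac k{\Gamma_N}.
\]
\end{theorem}

\begin{proof}
For a given set of shifts, choose \(\lambda\in E\) with
\(\max_jg(\lambda,\zeta_j)\leq\Gamma_N\).
Theorem~\ref{thm:main} with \(K=1\) and \(\mu_1=\lambda\) gives the lower
bound.

Let \(0<\gamma<\Gamma_N\).
By continuity there are nonreal \(\zeta_1,\dotsc,\zeta_N\) with
\(\min_E\max_jg(\cdot,\zeta_j)>\gamma\).
Take \(T\) large and \(t=\lceil T/\gamma\rceil\).
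By~\eqref{eq:fekete}, each \(\theta\in E\) has an index \(j\) with
\(\abs{r_{\zeta_j,t}(\theta)}\geq e^T\).
Use Algorithm~\ref{alg:step} with groups of size one and these \(N\) filters,
and apply Lemma~\ref{lem:step} with \(\eta=1\).
By~\eqref{eq:fekete} and~\eqref{eq:filter}, a number of solves at \(\zeta_1\)
that is independent of the input and of \(\eps\) produces a basis with
\(\delta(Y)\leq\delta_0\).
Each subsequent step costs at most \(k(t+2)\) solves and decreases
\(\log\delta(Y)\) by at least \(T-\log C_0>0\).
Since \(\tan\angle(\mathcal W,Y)\leq2\delta(Y)\) for small \(\delta(Y)\),
\[
\limsup_{\eps\to0}\frac{\Mset(N,\eps)}{\log(1/\eps)}
\leq\frac{k(\lceil T/\gamma\rceil+2)}{T-\log C_0}.
\]
Let \(T\to\infty\) and then \(\gamma\to\Gamma_N\).
\end{proof}

\subsection{Adaptively chosen shifts}
Finally, suppose only that each run uses at most \(N\) distinct shifts, and let
\(\Mad(N,\eps)\) be the least \(M\) for this class.
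A single multiple eigenvalue is now easy, because a shift can be placed next to
it.
The difficult inputs have more multiple eigenvalues than there are shifts.
Placing shifts according to approximate eigenvalues is an established practice
in spectrum slicing~\cite{GLS1994,WBY2020}.
We place them at quantiles.
This forces the remaining eigenvalues into a few well-separated groups, each of
which needs only one right-hand side.

\begin{theorem}
\label{thm:adaptive}
Assume that \(\beta\leq2\alpha\), \(L\geq2\), and \(1\leq N\leq k/2\).
Then, for every \(\eps>0\),
\[
\Mad(N,\eps)\geq\frac k{\pi^2}\sinh\Bigl(\frac L{13N}\Bigr)\Lambda(\eps),
\]
and
\[
\limsup_{\eps\to0}\frac{\Mad(N,\eps)}{\log(1/\eps)}
\leq8k\sinh\Bigl(\frac L{2N}\Bigr).
\]
\end{theorem}

\begin{proof}
For the lower bound we may assume \(\Lambda(\eps)>0\).
Divide \(s_1(E)\) into \(K=2N\) cells of length \(h=L_1/(2N)\), and let
\(s_1(\mu_c)\) be their midpoints.
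Choose multiplicities \(k_c\geq\lfloor k/(2N)\rfloor\geq k/(4N)\), and take the
run provided by Theorem~\ref{thm:main}.
Call a cell \emph{empty} if its interior contains \(\Real s_1(\zeta)\) for no
shift \(\zeta\in\Omega\) of that run.
At least \(N\) cells are empty.
On either side of \(\Real s_1(\zeta)\), the midpoints of empty cells lie at
distances at least \(h/2,3h/2,\dotsc\).
By~\eqref{eq:compare}, every shift \(\zeta\) of the run satisfies
\[
\sum_{c\text{ empty}}g(\mu_c,\zeta)
\leq2\sum_{i=0}^\infty G\bigl((i+\tfrac12)h\bigr)
=\sum_{j\text{ odd}}\frac2{j\sinh(jh/2)}
\leq\frac{\pi^2}{4\sinh(h/2)}.
\]
Summing~\eqref{eq:main} over the empty cells gives
\[
\frac{\pi^2M}{4\sinh(h/2)}\geq N\cdot\frac k{4N}\,\Lambda(\eps).
\]
The lower bound follows from \(h/2\geq0.08L/N\geq L/(13N)\).

For the upper bound, put \(N_1=\lceil L\rceil\leq3L/2\).
If \(N<2N_1\), then \(d=L/(2N)>1/6\).
Since \(G(d)=\operatorname{arsinh}(1/\sinh d)\), concavity gives
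\(G(d)\sinh d\geq\operatorname{arsinh}(6)/6>1/8\).
The claim then follows from Theorem~\ref{thm:set} and~\eqref{eq:Gamma}.

Now let \(N\geq2N_1\).
Since \(\Gamma_{N_1}\geq G(1/2)>1\), we can fix nonreal
\(\zeta_1,\dotsc,\zeta_{N_1}\) with \(\min_E\max_jg(\cdot,\zeta_j)>1\).
Let \(\Delta\) be the distance between \(E\) and \(F\), and set
\[
\eta=\frac{\Delta e^{-k}}4,\qquad\ell=\Bigl\lceil\frac k{N-N_1}\Bigr\rceil.
\]
For a large integer \(T\), let \(\mathcal R\) consist of the \(r_{\zeta_j,T}\)
and the functions
\[
\tilde r_\theta(x)=\Bigl(\frac\Delta{\theta+\mi\eta-x}\Bigr)^{\lceil T/k\rceil},
\qquad\theta\in E.
\]
This family satisfies the assumptions of Lemma~\ref{lem:step}.
Reach \(\delta(Y)\leq\delta_0\) as in the proof of Theorem~\ref{thm:set}, and
let \(\hat\theta_1\leq\dotsb\leq\hat\theta_k\) be the values computed in the
first refinement step.
Introduce the shifts
\[
\hat\theta_{j\ell}+\mi\eta,\qquad1\leq j\leq k/\ell,
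\]
and keep them for the rest of the run.
There are at most \(N\) shifts in total.
As long as \(\delta(Y)\leq\delta_0\), the current values satisfy
\(\abs{\theta_i-\hat\theta_i}\leq\eta/2\).

Call an index \(i\) \emph{near} if
\(\abs{\hat\theta_i-\hat\theta_{j\ell}}\leq2\eta\) for some \(j\), and
\emph{far} otherwise.
A near index forms its own group, with the filter
\(\tilde r_{\hat\theta_{j\ell}}\).
The modulus of this filter at \(\theta_i\) is at least
\((\Delta/(4\eta))^{T/k}=e^T\).
The total degree for all near indices is at most \(T+k\).

Assign to each far index \(i\) a fixed shift \(\zeta_j\) with
\(\abs{r_{\zeta_j,T}(\theta_i)}\geq e^T\), which is possible
by~\eqref{eq:fekete}.
Group the far indices that have the same assigned shift and the same residue
modulo \(\ell\), and use the filter \(r_{\zeta_j,T}\).
If \(i<i'\) belong to one group, some multiple \(j\ell\) lies between them, and
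\[
\theta_{i'}-\theta_i\geq\hat\theta_{i'}-\hat\theta_i-\eta
\geq\hat\theta_{j\ell}-\hat\theta_i-\eta>\eta.
\]
There are at most \(\ell N_1\) such groups.

By Lemma~\ref{lem:step}, each step costs at most \((\ell N_1+1)T+3k\) solves
and decreases \(\log\delta(Y)\) by at least \(T-\log C_0>0\), where \(C_0\)
does not depend on \(T\).
Letting \(T\to\infty\) bounds the upper limit by \(\ell N_1+1\).
Finally, \(\ell\leq2k/N+1\leq5k/(2N)\) and \(kL/N\geq4\), so
\[
\ell N_1+1\leq\frac{4kL}N\leq8k\sinh\Bigl(\frac L{2N}\Bigr).\qedhere
\]
\end{proof}

Table~\ref{tab:rates} compares the three classes.
Its second row follows from~\eqref{eq:Gamma}.
For the first row, use~\eqref{eq:compare} with the measures on \(E\) that are
uniform in \(s_0\) and in \(s_1\).
The minimum over \(E\) of the potential of the former is at most \(V\)
by~\eqref{eq:equilibrium}, and the energy of the latter is at least \(V\).
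For \(\beta\leq2\alpha\) and \(L\geq2\), this gives
\[
\frac2L\leq\frac1L\int_0^LG(d)\md d\leq V\leq\frac{\pi^2}{2L_1}\leq\frac{16}L.
\]

\begin{table}[tb]
\centering
\caption{Optimal number of solves divided by \(\log(1/\eps)\) as \(\eps\to0\),
up to absolute constant factors, for \(\beta\leq2\alpha\) and
\(2\leq L\leq N\leq k/2\).}
\label{tab:rates}
\begin{tabular}{lc}
\hline
Choice of the shifts & Order\\
\hline
prescribed sequence, any number of distinct shifts & \(kL\)\\
prescribed set of \(N\) shifts & \(k/(1+\log(N/L))\)\\
\(N\) adaptively chosen shifts & \(kL/N\)\\
\hline
\end{tabular}
\end{table}

\subsection{The Hermitian eigenvalue problem}
The same model applies to a Hermitian matrix \(H\) with one guess \(W_0\),
products with \(H\), and solves with \(\zeta I-H\).
For real \(\alpha_0<\alpha<\beta<\beta_0\), let \(E=[\alpha,\beta]\), and let
\(F\) be the complement of \((\alpha_0,\beta_0)\) in \(\R\cup\{\infty\}\).
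Define \(g\), \(V\), and \(\Gamma_N\) from these sets, define \(L\)
by~\eqref{eq:L} without the squares, and take \(\kappa=2\).
In this setting the optimal error is determined within a factor of four for
every budget that is a multiple of \(k\).

\begin{theorem}
\label{thm:hermitian}
In the Hermitian model, the infimum \(\eps_*\) of the accuracies attainable
with \(kt\) solves and a prescribed sequence of shifts satisfies
\[
\tau e^{-tV}\leq\eps_*\leq4\tau e^{-tV}.
\]
Theorem~\ref{thm:set} holds with \(\Gamma_N=\log\coth(L/(4N))\).
Theorem~\ref{thm:adaptive} holds for \(L\geq2\) and \(1\leq N\leq k/2\),
without the condition \(\beta\leq2\alpha\).
\end{theorem}

\begin{proof}
Use the input \(H=O_RH_0O_R^*\), and omit \(A_0\) and all left vectors from
Section~\ref{sec:lower}.
The points \(x_{c,s}\) need no longer be positive.
The weight \(x_s/(x_s+\mu)\) disappears from~\eqref{eq:noise}, and the middle
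factor disappears from~\eqref{eq:final}.
For a prescribed sequence, \eqref{eq:equilibrium} provides a point \(\mu\in E\)
with \(\sum_jg(\mu,\zeta_j)\leq ktV\).
Taking \(K=1\) and letting \(\eta\to0\) gives the lower bound.
The upper bound follows from~\eqref{eq:filter} and the estimate
\(Z_t\leq4e^{-tV}\) for two disjoint real intervals~\cite{BT2017}, to which a
M\"obius transformation reduces \(E\) and \(F\).
Finally, \(s_0(x)=\frac12\log((x-\alpha_0)/(\beta_0-x))\) now maps all of
\(\Omega\) onto the strip.
We can thus take \(s_1=s_0\) and \(L_1=L\), and the remaining proofs are
unchanged.
\end{proof}

\section{Conclusions}
\label{sec:conclusions}
We have determined the optimal worst-case rate at which shifted solves refine a
partial GSVD when the sequence or the set of shifts is prescribed.
For a prescribed sequence, no projection scheme has a better rate than scalar
Zolotarev filtering of the right guess.
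A better rate requires the algorithm to choose among its factorizations, or to
choose the factorizations themselves.
In the latter case we have determined the rate up to absolute constants for
\(\beta\leq2\alpha\) and \(2\leq L\leq N\leq k/2\).
For \(N\) much smaller than \(L\), both bounds in Theorem~\ref{thm:adaptive}
are exponential in \(L/N\), but their exponents differ by a constant factor.

The difficult inputs have multiple singular values, large dimension, and large
norm, so typical inputs can be much easier.
The upper bounds in Theorems~\ref{thm:set} and~\ref{thm:adaptive} are
asymptotic, and their start-up costs can be large.
We make no claim about the behavior of Algorithm~\ref{alg:step} in
floating-point arithmetic.
The exact constant for adaptive shifts, and a stable algorithm that realizes
the trade-off at moderate accuracy, remain to be found.

\appendix
\section{Discretization of Harmonic Measure}

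\begin{proof}[Proof of Lemma~\ref{lem:discrete}]
Fix \(c\), write \(\omega=\omega_{\mu_c}\), and let \(\omega_S\) be the uniform
measure on the points \(x_{c,s}\).
Let \(\chi\) be the chordal distance on the Riemann sphere.
On each arc of \(F\), the measure \(\omega\) is dominated by the harmonic
measure of the complement of that arc.
In a local coordinate, the latter has a density with at most inverse square
root singularities.
Thus every chordal disc of radius \(\rho\) has \(\omega\)-measure
\(O(\sqrt\rho)\), and \(\int\log^2\chi(x,z)\md\omega(x)\) is bounded uniformly
in \(z\).

Up to an additive constant, \(\log\abs{\psi(x)}\) is a sum of at most \(2D\)
terms \(\pm\log\chi(x,z)\), one for each zero and pole on the sphere.
Hence
\[
\varphi=\frac1r\biggl(\log\abs\psi-\int\log\abs\psi\md\omega\biggr)
\]
has mean zero and satisfies \(\int\varphi^2\md\omega\leq C\), with \(C\)
independent of \(\psi\) and \(r\).

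Every interval \(I\) satisfies \(\omega_S(I)\geq\omega(I)-1/S\).
Every set \(\{x\in\R\colon e^{\varphi(x)}>t\}\) is the set where a real
polynomial of degree at most \(2D\) is positive, and so consists of at most
\(D+1\) intervals.
For \(T>1\), integration over \(0<t<T\) and Jensen's inequality give
\[
\int e^\varphi\md\omega_S
\geq\int\min(e^\varphi,T)\md\omega-\frac{(D+1)T}S
\geq\exp\Bigl(-\frac C{\log T}\Bigr)-\frac{(D+1)T}S.
\]
The last step uses \(\min(\varphi,\log T)\geq\varphi-\varphi^2/\log T\).
Choosing first \(T\) and then \(S\) large makes the right-hand side at least
\(1-\eta\).
The argument applies equally to the set \(F\) of
Theorem~\ref{thm:hermitian}.
\end{proof}

\end{document}
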